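# CONVERGENCE OF BREGMAN ITERATIONS WITH TRUNCATED INNER LOOPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bregman iteration for minimizing a convex function $J$ subject to $Au=f$ solves a subproblem at every step. Cai, Osher and Shen replaced the $k$-th subproblem by $M_k$ forward-backward steps and a subgradient update, and analyzed $M_k=1$, which is the linearized Bregman iteration. We analyze general $M_k$ for all step sizes $0<\delta<2/\|A\|^2$. If $M_k$ is bounded and a Slater condition holds, the iterates have finite length and the residual is $O(1/k)$. The limit solves the problem exactly for a linear perturbation of $J$, and for Lipschitz $J$ we find the sharp order of this perturbation. The proof needs only a descent condition, with an arbitrarily large constant, and no smoothness, strong convexity or Łojasiewicz inequality. Convergence persists if $M_k$ grows like $k^\theta$ with $\theta<1$, and can fail for $\theta>1$. For finite polyhedral $J$, such as the $\ell_1$ norm, and a solvable system, every sequence $M_k$ gives linear convergence, and the limit is an exact minimizer when the weight of $J$ is large. Under the restricted isometry property, again for a large weight, every sequence $M_k$ gives stable sparse recovery from noisy data when stopped by the discrepancy principle.

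**AMS subject classifications.** Primary 65K05, 90C25; Secondary 65F22, 94A12.

## 1. Introduction

Given a nonzero matrix $A\in\mathbb R^{m\times n}$ and $f\in\mathbb R^m$, consider the problem

$$\min_{u\in\mathbb R^n}\{J(u): Au=f\}. \tag{1.1}$$

Throughout, $J$ is closed, proper and convex, and attains its minimum at the origin. The case $J(u)=\|u\|_1$ is the basis pursuit problem of compressed sensing.

For $p\in\partial J(v)$, let $D^p(u,v)=J(u)-J(v)-\langle p,u-v\rangle$. At step $k$, the Bregman iteration [21, 27] minimizes

$$\Phi_k(u)=\mu D^{p^k}(u,u^k)+\tfrac12\|Au-f\|^2, \tag{1.2}$$

where $\mu>0$. The minimizer rarely has a closed form, so it must be approximated by an inner iteration. This paper studies what happens when that iteration is cut off with no test of its accuracy.

**1.1. Inner-Outer Bregman Iteration.** Cai, Osher and Shen [6, (2.15)] introduced the following scheme. Start from $u^0=p^0=0$. At step $k$, put $u^{k,0}=u^k$ and compute

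$$\begin{cases}
u^{k,i+1}=\arg\min_u\Big\{\mu D^{p^k}(u,u^k)+\frac1{2\delta}\big\|u-u^{k,i}+\delta A^T(Au^{k,i}-f)\big\|^2\Big\},\quad 0\le i<M_k,\\[2pt]
u^{k+1}=u^{k,M_k},\\[2pt]
p^{k+1}=p^k-\frac1{\mu\delta}(u^{k+1}-u^{k,M_k-1})-\frac1\mu A^T(Au^{k,M_k-1}-f).
\end{cases}\tag{1.3}$$

The last line keeps $p^{k+1}\in\partial J(u^{k+1})$. We call the sequence of positive integers $M_k$ the *schedule*, and write $M_{\min}=\min_kM_k$. We always assume $0<\delta<2/\|A\|^2$.

The two ends of this family are well understood. Exact inner solves give the Bregman iteration, which terminates finitely for the $\ell_1$ norm [27]. The choice $M_k=1$ is the linearized Bregman iteration. Its convergence was proved in [6] for smooth $J$ and in [7] for the $\ell_1$ norm. Yin [25] identified it as gradient descent on a dual function, and proved that it solves basis pursuit exactly for large $\mu$. Lai and Yin [18] proved its linear convergence for the $\ell_1$ norm.

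The dual analysis of both cases uses an invariant. Either $p^k$ or $\mu p^k+u^k/\delta$ stays in the range of $A^T$, so the iteration works on one fixed dual problem. For other schedules this invariant is lost, and each truncation error stays in $p^k$ permanently. We know of no earlier convergence theorem for (1.3) in this case, even for $M_k=2$ and the $\ell_1$ norm.

For general $J$ we assume the Slater condition

$$Au=f\ \text{ has a solution in the relative interior of }\operatorname{dom}J. \tag{1.4}$$

It holds whenever $J$ is finite and $A$ is surjective, as in [6]. We call a schedule *almost increasing* if there is a constant $\Theta$ with $M_j\le\Theta M_k$ for all $j\le k$. All bounded schedules and all nondecreasing schedules are of this kind. Under (1.4), we prove the following for almost increasing schedules.

* The residual $\|Au^k-f\|$ is nonincreasing and is $O(1/k)$.
* If $M_k=O(k^\theta)$ with $\theta<1$, then $\sum_k\|u^{k+1}-u^k\|<\infty$. For each $\theta>1$, convergence can fail.
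* There is a vector $w$ such that every cluster point minimizes $J(u)-\langle w,u\rangle$ subject to $Au=f$. For Lipschitz $J$, fixed $\Theta$ and $\mu\ge1$, we have $\|w\|=O((\mu M_{\min})^{-1/2})$. This order is sharp.

The sharpness example shows that two inner steps can give a much worse limit than one.

The proof uses very little about the inner solver. It needs only that the squared step and the squared error are bounded by multiples of the decrease in $\|Au^k-f\|^2$. These multiples can be arbitrarily large. Earlier analyses of inexact Bregman and multiplier methods assume summable errors [2, 10], or a relative error below a fixed threshold [11, 12, 24]. Conditions with arbitrary constants are familiar from Attouch, Bolte and Svaiter [1], and that approach was applied to the linearized Bregman iteration in [3]. There, finite length comes from a Kurdyka–Łojasiewicz inequality. Here it comes from convexity and (1.4).

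One can also truncate the form of the Bregman iteration that adds the residual back to the data. The two forms agree for exact solves, but they differ after truncation. The add-back form forgets sufficiently small errors when $J$ is piecewise linear [26]. However, with one inner step it can diverge for $\delta\|A\|^2>4/3$ [16]. Other primal-dual methods with a fixed number of inner steps are analyzed in [8], with averaging of the inner iterates, and in [19], with strong convexity and sufficiently many inner steps. These methods have no bias $w$, and their analyses do not cover (1.3).

**1.2. Inner-Outer Iteration for $J(u)=\|u\|_1$.** Suppose that $J$ is a maximum of finitely many affine functions and that $Au=f$ is solvable. Then no condition on the schedule is needed. We prove that (1.3) converges linearly for every schedule and every $\mu$. If $\mu\ge1$ and $\mu M_{\min}$ exceeds a threshold depending on $J,A,f,\delta$, the limit solves (1.1) exactly. Thus the convergence, exactness and linear rate established in [7, 25, 18] for $M_k=1$ hold for the whole family.

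**1.3. Application to Compressed Sensing.** A main motivation in [6] is robustness to noise when the iteration is stopped near the noise level. We prove this for every schedule. The assumptions are that $A$ has the restricted isometry property of order $2s$ with constant at most $0.6$, and that

$$\mu\,\min\{1,(2-\delta\|A\|^2)\delta M_{\min}\}\ge C\|f\|/\sqrt s$$

for an absolute constant $C$. The stopped iterate then satisfies the usual stable and robust error bound of $\ell_1$ minimization. For sparse signals and exact data, the convergence is linear, with an explicit bound on the number of steps needed to halve the residual. We make no attempt to optimize absolute constants.

**1.4. Organization.** Section 2 rewrites (1.3) as a perturbed Bregman iteration and isolates the descent condition. Section 3 proves convergence, describes the limit, and gives the sharpness examples. Section 4 treats polyhedral functions and compressed sensing.

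## 2. Inner-Outer Bregman Iteration

We first express the effect of truncation as an error term, and then bound this term by the decrease of the residual.

**2.1. Reformulation.** For any sequence with $u^0=p^0=0$ and $p^k\in\partial J(u^k)$, define

$$r^k=Au^k-f,\qquad \rho_k=\|r^k\|,\qquad \Delta_k=\rho_k^2-\rho_{k+1}^2,$$

$$e^k=\mu(p^{k+1}-p^k)+A^Tr^{k+1}.$$

The vector $e^k$ belongs to $\partial\Phi_k(u^{k+1})$, and it vanishes for the exact Bregman iteration. Summing its definition gives

$$p^k=A^Ty^k+w^k,\qquad y^k=-\frac1\mu\sum_{i=1}^kr^i,\qquad w^k=\frac1\mu\sum_{i=0}^{k-1}e^i. \tag{2.1}$$

Write $D_k(x)=\mu D^{p^k}(x,u^k)$. For $x\in\operatorname{dom}J$, the three-point identity for Bregman distances reads

$$D_{k+1}(x)-D_k(x)=-D_k(u^{k+1})+\mu\langle p^k-p^{k+1},x-u^{k+1}\rangle .$$

Since $D_k\ge0$, it implies

$$D_{k+1}(x)-D_k(x)\le-\rho_{k+1}^2+\langle r^{k+1},Ax-f\rangle+\langle e^k,u^{k+1}-x\rangle. \tag{2.2}$$

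The next lemma uses only standard properties of forward-backward splitting. Set $\eta=2-\delta\|A\|^2\in(0,2)$.

**LEMMA 2.1.** *For every schedule, iteration* (1.3) *satisfies*

$$\|u^{k+1}-u^k\|^2\le\frac{\delta M_k}{\eta}\,\Delta_k,\qquad \|e^k\|^2\le\frac{\Delta_k}{\eta\,\delta M_k}. \tag{2.3}$$

*Proof.* Let $M=M_k$ and $d_i=u^{k,i}-u^{k,i-1}$. The function minimized in (1.3) is strongly convex with modulus $1/\delta$. Comparing its values at $u^{k,i}$ and $u^{k,i-1}$ gives

$$\Phi_k(u^{k,i})-\Phi_k(u^{k,i-1})\le-\frac1\delta\|d_i\|^2+\frac12\|Ad_i\|^2\le-\frac{\eta}{2\delta}\|d_i\|^2. \tag{2.4}$$

We have $\Phi_k(u^k)=\rho_k^2/2$ and $\Phi_k(u^{k+1})\ge\rho_{k+1}^2/2$. Hence $\sum_i\|d_i\|^2\le\delta\Delta_k/\eta$, and the first bound follows by Cauchy–Schwarz.

The inner map is nonexpansive, because $\|I-\delta A^TA\|\le1$. So $\|d_i\|$ is nonincreasing, and $\|d_M\|^2\le\delta\Delta_k/(\eta M)$. The second bound follows from $e^k=-\delta^{-1}(I-\delta A^TA)d_M$. □

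**2.2. Descent Sequences.** We retain only the following property.

**DEFINITION 2.2.** *A sequence with $u^0=p^0=0$ and $p^k\in\partial J(u^k)$ is a* descent sequence *if there are $\Gamma\ge1$ and $0<T_0\le T_1\le\cdots$ such that*

$$\|u^{k+1}-u^k\|^2\le\Gamma T_k\Delta_k,\qquad T_k\|e^k\|^2\le\Gamma\Delta_k\qquad\text{for all }k. \tag{2.5}$$

In particular, $\rho_k$ is nonincreasing. By Lemma 2.1, iteration (1.3) with an almost increasing schedule is a descent sequence with

$$T_k=\delta\min_{j\ge k}M_j,\qquad \Gamma=2\Theta/\eta. \tag{2.6}$$

Other inner solvers also qualify. Fix $c>0$. Let any method produce a point $v$ with

$$\Phi_k(v)+c\|v-u^k\|^2\le\Phi_k(u^k); \tag{2.7}$$

the choice $v=u^k$ is always available. Take one forward-backward step from $v$ to $u^{k+1}$, and update $p^k$ as in (1.3) with $v$ in place of $u^{k,M_k-1}$. By (2.4),

$$2c\|v-u^k\|^2+\frac\eta\delta\|u^{k+1}-v\|^2\le\Delta_k .$$

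Since $\|e^k\|\le\|u^{k+1}-v\|/\delta$, condition (2.5) holds with constant $T_k$. This remains true if $\delta$ varies with $k$ in a compact subinterval of $(0,2/\|A\|^2)$.

## 3. Analysis of Inner-Outer Bregman Iteration

Condition (2.5) directly gives only square summability of the errors. We show that the errors are in fact summable, and then identify the limit.

**3.1. Convergence.** We sum (2.2) over a window of $N$ steps, using a solution $x$ of $Ax=f$ chosen near the first iterate of the window. The interaction between the errors and the motion of the iterates is then at most a multiple of $N$ times the decrease of $\rho_k^2$. Consequently it cannot prevent that decrease, however large $\Gamma$ is. Define

$$V_j(x)=D_j(x)+\frac{\|x-u^j\|^2}{2T_j}.$$

When $T_j=\delta$, this is the Bregman distance of the functional $\mu J+\frac1{2\delta}\|\cdot\|^2$ of [6].

**LEMMA 3.1.** *Consider a descent sequence. Let $x\in\operatorname{dom}J$ satisfy $Ax=f$, and let $l=j+N$ with $N\ge1$. Then*

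$$N\rho_l^2\le V_j(x)+2\Gamma N(\rho_j^2-\rho_l^2), \tag{3.1}$$

$$\sqrt{V_l(x)}\le\sqrt{V_j(x)}+\sqrt{2\Gamma N}\,\rho_j. \tag{3.2}$$

*In particular, with $q=1-\frac1{12\Gamma}$,*

$$N\rho_j^2\ge2V_j(x)\quad\Longrightarrow\quad\rho_l\le q\rho_j. \tag{3.3}$$

*Proof.* Put $\zeta=\sqrt{\Gamma N(\rho_j^2-\rho_l^2)}$ and $\xi=\|x-u^j\|/\sqrt{T_j}$. By Cauchy–Schwarz, $\sum_{k=j}^{l-1}\sqrt{\Gamma\Delta_k}\le\zeta$. Since $T_k$ is nondecreasing, (2.5) gives

$$\sum_{k=j}^{l-1}\|e^k\|\le\frac{\zeta}{\sqrt{T_j}},\qquad \|u^l-u^j\|\le\sqrt{T_l}\,\zeta,\qquad \sum_{j\le i\le k<l}\|e^k\|\,\|u^{i+1}-u^i\|\le\zeta^2 .$$

Sum (2.2) over $j\le k<l$, and use $\|u^{k+1}-x\|\le\|u^j-x\|+\sum_{i=j}^k\|u^{i+1}-u^i\|$. This yields

$$D_l(x)+N\rho_l^2\le D_j(x)+\zeta\xi+\zeta^2 .$$

Now $\zeta\xi\le(\zeta^2+\xi^2)/2$ proves (3.1). Also, since $\xi\le\sqrt{2V_j(x)}$,

$$V_l(x)\le D_j(x)+\zeta\xi+\zeta^2+\tfrac12(\xi+\zeta)^2=V_j(x)+2\zeta\xi+\tfrac32\zeta^2\le\big(\sqrt{V_j(x)}+\sqrt2\,\zeta\big)^2 .$$

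This proves (3.2). Under the hypothesis of (3.3), inequality (3.1) gives $(1+2\Gamma)\rho_l^2\le(\frac12+2\Gamma)\rho_j^2$. Hence $\rho_l^2\le(1-\frac1{6\Gamma})\rho_j^2\le q^2\rho_j^2$. □

The next lemma converts a rate for the residual into summability.

**LEMMA 3.2.** *Let $K\le\infty$. Suppose that $\rho_k\ge0$ is nonincreasing and that $(k+1)\rho_k\le P$ for $k<K$. Then*

$$\sum_{j\le k<K}\sqrt{\Delta_k}\le5\sqrt{P\rho_j},\qquad \sum_{k<K}\rho_k^{3/2}\le3P\sqrt{\rho_0}.$$

*Proof.* For the first bound we may assume $\rho_j>0$. For $\nu\ge0$, consider the indices $k\in[j,K)$ with $2^{-\nu-1}\rho_j<\rho_k\le2^{-\nu}\rho_j$. There are at most $2^{\nu+1}P/\rho_j$ of them, and their $\Delta_k$ sum to at most $4^{-\nu}\rho_j^2$. By Cauchy–Schwarz they contribute at most $\sqrt{2^{1-\nu}P\rho_j}$. Summing over $\nu$ gives the first bound. The second sum is at most $\int_0^\infty\min\{\rho_0,P/t\}^{3/2}\,dt=3P\sqrt{\rho_0}$. □

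We can now prove the main theorem. Let $\sigma$ be the least positive singular value of $A$, and let $A^+$ be its pseudoinverse.

**THEOREM 3.3.** *Assume* (1.4). *For every descent sequence there is $P<\infty$ such that*

$$\|Au^k-f\|\le\frac P{k+1},\qquad \sum_{k=0}^\infty\|e^k\|\le5\sqrt{\frac{\Gamma P\|f\|}{T_0}}. \tag{3.4}$$

*If $T_k=O(k^\theta)$ with $0\le\theta<1$, then $\sum_k\|u^{k+1}-u^k\|<\infty$. In that case $u^k$ converges to a solution $u^\infty$ of $Au=f$, and*

$$\|u^k-u^\infty\|=O\big(k^{-(1-\theta)/2}\big).$$

*If $J$ is $L$-Lipschitz on $\mathbb R^n$, one can take*

$$P=36\,\Gamma B,\qquad B=\frac{2\mu L}{\sigma}+\frac{\|f\|}{2\sigma^2T_0}+\|f\|. \tag{3.5}$$

*In particular, these conclusions apply to* (1.3) *with any almost increasing schedule, with the constants* (2.6).

*Proof.* We first find numbers $B_j\ge\rho_0$ such that, whenever $\rho_j>0$,

$$V_j(x)\le B_j\rho_j\quad\text{for some }x\text{ with }Ax=f. \tag{3.6}$$

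If $J$ is $L$-Lipschitz, take $x=u^j-A^+r^j$. Then $\|x-u^j\|\le\rho_j/\sigma$ and $D_j(x)\le2\mu L\rho_j/\sigma$, so the constant $B_j=B$ of (3.5) works.

In general, let $\bar x$ be a point given by (1.4), and let $E$ be the subspace parallel to the affine hull of $\operatorname{dom}J$. Choose a closed ball $U\subset E$ centered at $0$ such that $J$ is bounded on $\bar x+U$. Then $AU$ contains all vectors of $AE$ of norm at most some $R>0$. Choose $K_0\ge R\rho_0$ such that, for all $j$ and all $v\in U$,

$$V_j(\bar x+v)+V_j(\bar x-v)-2V_j(\bar x)=\mu\big(J(\bar x+v)+J(\bar x-v)-2J(\bar x)\big)+\frac{\|v\|^2}{T_j}\le K_0 .$$

Since $r^j=A(u^j-\bar x)\in AE$, there is $v\in U$ with $Av=-Rr^j/\rho_j$. Put

$$t=\frac{\rho_j}{\rho_j+R},\qquad x=(1-t)u^j+t(\bar x+v).$$

Then $Ax=f$. The function $V_j$ is convex and nonnegative, and it vanishes at $u^j$. Hence $V_j(x)\le tV_j(\bar x+v)$, and (3.6) holds with

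$$B_j=\big(2V_j(\bar x)+K_0\big)/R. \tag{3.7}$$

Next we divide the iteration into windows. Let $k_0=0$ and, as long as $\rho_{k_i}>0$, let

$$k_{i+1}=k_i+N_i,\qquad N_i=\lceil2B_{k_i}/\rho_{k_i}\rceil\le3B_{k_i}/\rho_{k_i}.$$

By (3.3) and (3.6), $\rho_{k_{i+1}}\le q\rho_{k_i}$. For the choice (3.7), inequality (3.2) applied to $\bar x$ gives

$$\sqrt{B_{k_{i+1}}}\le\sqrt{B_{k_i}}+\sqrt{4\Gamma N_i/R}\;\rho_{k_i}\le\sqrt{B_{k_i}}\Big(1+\sqrt{12\Gamma q^i\rho_0/R}\Big).$$

The product of these factors converges. Thus, for either choice of $B_j$, the number $\bar B=\sup_iB_{k_i}$ is finite. For $k_i\le k<k_{i+1}$,

$$(k+1)\rho_k\le k_{i+1}\rho_{k_i}\le3\bar B\sum_{\nu=0}^i\frac{\rho_{k_i}}{\rho_{k_\nu}}\le\frac{3\bar B}{1-q}=36\,\Gamma\bar B .$$

If some $\rho_{k_i}$ vanishes, the bound is trivial from then on. This proves the first part of (3.4), and also (3.5). The second part of (3.4) follows from (2.5) and Lemma 3.2.

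Finally, suppose that $T_k=O(k^\theta)$. By (2.5) and Cauchy–Schwarz,

$$\sum_{k=j}^{2j-1}\|u^{k+1}-u^k\|\le\sqrt{\Gamma T_{2j}\,j}\;\rho_j=O\big(j^{-(1-\theta)/2}\big).$$

Summing over $j,2j,4j,\dots$ gives the finite length and the rate. □

If $J$ has a Lipschitz gradient, as in the convergence theorem of [6], then $x=u^j-A^+r^j$ gives $V_j(x)=O(\rho_j^2)$. By (3.3), the residual of every descent sequence then decays geometrically.

**3.2. Minimization.** Once the errors are summable, the limit can be identified by adapting the argument of [6, Theorem 3.3].

**THEOREM 3.4.** *Assume* (1.4), *and consider a descent sequence. Let $w=\mu^{-1}\sum_{k\ge0}e^k$. Every cluster point of $u^k$ solves*

$$\min_u\{J(u)-\langle w,u\rangle:Au=f\}. \tag{3.8}$$

*If $J$ is $L$-Lipschitz on $\mathbb R^n$, then*

$$\|w\|\le30\,\Gamma\left(\frac{2L\|f\|}{\sigma\mu T_0}+\frac{\|f\|^2}{2\sigma^2\mu^2T_0^2}+\frac{\|f\|^2}{\mu^2T_0}\right)^{1/2}. \tag{3.9}$$

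*Proof.* Cluster points satisfy $Au=f$ by (3.4). If $Ax=f$, then (2.1) and the subgradient inequality give

$$J(x)\ge J(u^k)-\langle y^k,r^k\rangle+\langle w^k,x-u^k\rangle .$$

By (3.4), $\|y^k\|=O(\log k)$, so $\langle y^k,r^k\rangle\to0$. Passing to the limit along a convergent subsequence and using lower semicontinuity proves the first claim. Inequality (3.9) follows from (3.4) and (3.5). □

For iteration (1.3), $T_0=\delta M_{\min}$. So for $\mu\ge1$, (3.9) gives $\|w\|\le C(\mu M_{\min})^{-1/2}$, where $C$ depends only on $L,\|f\|,\sigma,\delta$ and $\Gamma$.

**3.3. Sharpness.** We show that neither the order of $\|w\|$ nor the critical exponent $\theta=1$ can be improved. As in the counterexamples of [4], we prescribe the iterates first and then build a convex function that produces them.

In this subsection $u=(a,b)\in\mathbb R^2$, $A=(1,0)$ and $f=\delta=1$. Take finite or infinite sequences $1=\rho_0>\rho_1>\cdots>0$ and $b_k\in[-1,1]$, with $b_0=0$. Put

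$$a_k=1-\rho_k,\qquad c_k=(a_{k-1}+a_k)/2 .$$

Let $I_0=\{0\}$, and let $I_k$ be the segment joining $b_{k-1}$ and $b_k$. Set $z_0=0$ and $g_0=0$. Each index $k\ge1$, with $M=M_{k-1}\ge2$, is assigned one of two types.

* *Sliding:* $\tau_k=(b_k-b_{k-1})/M$, $\ z_k=z_{k-1}-\tau_k$, and $g_k(b)=z_kb$.
* *Stopping:* $\tau_k=(b_k-b_{k-1})/(M-1)$, $\ z_k=z_{k-1}$, and $g_k(b)=z_kb+\max\{0,\tau_k(b_k-b)\}$.

Define

$$G_k(a,b)=\sum_{j=1}^k\rho_j(a-c_j)+g_k(b),\qquad J(u)=\max\Big\{\frac1\mu\sup_{k\ge0}G_k(u),\ \|u\|_\infty-2\Big\}.$$

**LEMMA 3.5.** *Suppose that*

$$|g_j(b)-g_{j-1}(b)|\le\rho_j|a_k-c_j|\qquad\text{for all }j\ge1,\ k\ge0,\ b\in I_k. \tag{3.10}$$

*Then $J$ is closed, convex, coercive and minimized at $0$. For every prescribed index $k$, iteration* (1.3) *gives $u^k=(a_k,b_k)$ and $\mu p^k=(\rho_1+\dots+\rho_k,\ z_k)$.*

*Proof.* Let $b\in I_k$. By (3.10), $G_j(a_k,b)-G_{j-1}(a_k,b)$ is nonnegative for $j\le k$ and nonpositive for $j>k$. Since $G_0=0$, it follows that $\mu J=G_k$ on $\{a_k\}\times I_k$. At these points, subgradients of $G_k$ are therefore subgradients of $\mu J$. In particular $0\in\partial J(0)$. The other properties of $J$ are immediate.

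Proceed by induction on $k$. In the loop leading to $u^k$, the inner step from $(a,b)$ gives the unique point $(a',b')$ that has a subgradient $(y',z')\in\partial(\mu J)(a',b')$ with

$$a'+y'=1+\rho_1+\dots+\rho_{k-1},\qquad b'+z'=b+z_{k-1}. \tag{3.11}$$

The first equation holds for $a'=a_k$ and $y'=\rho_1+\dots+\rho_k$. In a sliding loop, the second holds at all $M$ steps with $b'=b+\tau_k$ and $z'=z_{k-1}-\tau_k$. In a stopping loop, the same choice works for the first $M-1$ steps, which reach $b_k$. The last step then has $b'=b_k$ and $z'=z_{k-1}\in\partial g_k(b_k)$. □

**THEOREM 3.6.** *Let $A=(1,0)$ and $f=\delta=1$.*

(i) *Let $M\ge2$, and let $\mu\ge\max\{8,M\}$ be an even integer. There is a coercive, polyhedral, $\sqrt2$-Lipschitz function $J$, depending on $M$ and $\mu$, for which* (1.3) *with $M_k=M$ satisfies*

$$J(u^\infty)-J(x)\ge\frac1{20\sqrt{\mu M}}$$

*for some $x$ with $Ax=f$ and $\|x-u^\infty\|=1$. Hence $\|w\|\ge1/(20\sqrt{\mu M})$. For the same $J$ and $\mu$, the limit for $M_k=1$ is within $5/\mu$ of the optimal value.*

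(ii) *Let $\theta>1$, $\mu=1$ and $M_k\ge\max\{2,(k+1)^\theta\}$. There is a coercive Lipschitz convex function $J$ for which the sequence $u^k$ of* (1.3) *does not converge.*

*Proof.* (i) Let $S=\sqrt{M/(24\mu)}$, and let $a_k=k/(2\mu)$ for $0\le k\le\mu$. Odd indices are sliding, with $b_k=S$. Even indices are stopping, with $b_k=0$. On $[0,S]$,

$$|g_j-g_{j-1}|\le\Big(\frac SM+\frac S{M-1}\Big)S\le\frac{3S^2}M=\frac1{8\mu}.$$

Since $\rho_j\ge\frac12$ and $|a_k-c_j|\ge\frac1{4\mu}$, condition (3.10) holds. Also $z_j=-\lceil j/2\rceil S/M$. Both partial slopes of each $G_j$ are at most $\mu$ in absolute value, so $J$ is $\sqrt2$-Lipschitz.

The piece $G_\mu$ is active at $(1,0)$. By (3.11), the loop after $u^\mu$ therefore moves to $(1,0)$, and the iteration stays there. For every $j\le\mu$,

$$G_j(1,1)-G_\mu(1,0)\le-\frac{\mu-j}4-\frac{(j-4)S}{2M}\le-\frac{(\mu-4)S}{2M}\le-\frac{\mu S}{4M},$$

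where we used $S/M\le\frac12$ and $\mu\ge8$. Hence $J(1,0)-J(1,1)\ge S/(4M)\ge1/(20\sqrt{\mu M})$.

Since $J(1,0)\le1$, a solution $u^*$ of (1.1) has $\|u^*\|_\infty\le3$, and so $\|u^*\|^2\le10$. For $M_k=1$ the limit minimizes $\mu J+\frac12\|\cdot\|^2$ subject to $Au=f$ [6, Theorem 3.3]. Its optimality gap is therefore at most $5/\mu$.

(ii) Let $\gamma=(1+\theta)/2>1$. Take $\rho_k=(k+1)^{-\gamma}$ and $b_k=\epsilon\sin\log(k+1)$ with $0<\epsilon\le1$, and let every index be stopping. Then $z_k=0$ and $|\tau_j|\le2\epsilon j^{-1-\theta}$.

Put $\chi=\min\{1,(|k-j|+1)/j\}$. Below, $C$ and $c$ denote positive constants depending only on $\theta$. For $b\in I_k$,

$$|b-b_j|+|b-b_{j-1}|\le C\epsilon\chi .$$

This follows from the mean value theorem if $k\ge j/2$, and from $|b|\le\epsilon$ otherwise. So the left side of (3.10) is at most $C\epsilon^2j^{-1-\theta}\chi$.

For the right side, if $k\ge j$, then

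$$2|a_k-c_j|\ge\rho_{j-1}-\rho_k\ge j^{-\gamma}\,\frac{k+1-j}{k+1}.$$

If $k<j$, then

$$2|a_k-c_j|\ge\rho_k-\rho_j\ge(j+1)^{-\gamma}\,\frac{j-k}{j}.$$

So the right side of (3.10) is at least $cj^{-2\gamma}\chi=cj^{-1-\theta}\chi$, and (3.10) holds for small $\epsilon$. Since $\sum_k\rho_k<\infty$, the slopes of the $G_k$ are bounded and $J$ is Lipschitz. The sequence $b_k$ has no limit. □

We leave open the case $\theta=1$. For general $J$, we also leave open the rate of the residual when the schedule is not almost increasing.

## 4. Application to Compressed Sensing

In this section the schedule is arbitrary. We first treat basis pursuit for a general matrix, and then recovery from noisy data.

**4.1. Basis Pursuit.** We use two classical facts about linear inequalities.

The first is the sensitivity theorem for linear programs [23, Theorem 10.5]. Suppose that two linear programs with finite optimal values differ only in their right-hand sides $b$ and $b'$. Then each solution of the first is within $H\|b-b'\|$ of a solution of the second, where $H$ depends only on the constraint matrix.

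The second is Hoffman's bound [17]. If a polyhedron $F$ meets $\{Ax=f\}$, there is $H'$ such that each $u\in F$ is within $H'\|Au-f\|$ of the intersection.

The last step of the next proof uses the principle behind exact regularization of linear programs [20, 25].

**THEOREM 4.1.** *Let $J$ be a maximum of finitely many affine functions, and let $Au=f$ be solvable. For every $\mu>0$ and every schedule, the sequence $u^k$ of* (1.3) *converges $R$-linearly to a solution $u^\infty$ of $Au=f$. Moreover, there is $\lambda_0=\lambda_0(J,A,f,\delta)$ such that $u^\infty$ solves* (1.1) *whenever $\mu\ge1$ and $\mu M_{\min}\ge\lambda_0$.*

*Proof.* We first show that (1.3) is a descent sequence. Minimizing $\Phi_k$ is a convex quadratic program that is bounded below, so it has a solution $\bar u$. Consider the linear program

$$\min_{v,t}\{t-\langle p^k,v\rangle:\ t\ge J(v),\ Av=b\}.$$

For $b=Au^k$ it is solved by $(u^k,J(u^k))$. For $b=A\bar u$, the $v$-component of every solution minimizes $\Phi_k$. By the sensitivity theorem, $\Phi_k$ has a minimizer $\hat u$ with

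$$R:=\|\hat u-u^k\|\le H\|A(\hat u-u^k)\|,$$

where $H$ depends only on $J$ and $A$. Enlarge $H$ so that $H^2\ge\delta$. The point $\hat u$ is fixed by the nonexpansive inner map, so $\|u^{k+1}-u^k\|\le2R$. Its optimality also gives

$$\Phi_k(u^k)-\Phi_k(\hat u)\ge\tfrac12\|A(\hat u-u^k)\|^2\ge\frac{R^2}{2H^2}.$$

The first inner iterate $u^{k,1}$ minimizes

$$Q(v)=\Phi_k(v)-\tfrac12\|A(v-u^k)\|^2+\tfrac1{2\delta}\|v-u^k\|^2 .$$

Let $g=Q(u^k)-Q(u^{k,1})$. Testing $Q$ at $u^k+t(\hat u-u^k)$ with $t=\delta/(2H^2)$ gives $g\ge\delta R^2/(8H^4)$. Strong convexity of $Q$ gives $g\ge\|u^{k,1}-u^k\|^2/(2\delta)$. Therefore

$$\frac{\Delta_k}2\ge\Phi_k(u^k)-\Phi_k(u^{k,1})\ge g-\frac{1-\eta}{2\delta}\|u^{k,1}-u^k\|^2\ge\min\{1,\eta\}\,g\ge\frac{\eta g}2 .$$

It follows that $\|u^{k+1}-u^k\|^2\le32H^4\Delta_k/(\eta\delta)$. Together with Lemma 2.1, this proves (2.5) with

$$T_k=\delta M_{\min},\qquad\Gamma=\frac{32H^4}{\eta\delta^2}.$$

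Here $\Gamma$ depends on neither $\mu$ nor the schedule. Theorems 3.3 and 3.4 now apply.

Next we prove the linear rate. The sets $F(p)=\{v:p\in\partial J(v)\}$ form a finite family of polyhedra, and each $AF(p)$ is closed. Since $u^j\in F(p^j)$ and $\rho_j\to0$, the set $F(p^j)$ meets $\{Ax=f\}$ for all large $j$. Hoffman's bound gives a point $x$ of the intersection with $\|x-u^j\|\le H'\rho_j$, where $H'$ is independent of $j$.

For this point $D_j(x)=0$, so $V_j(x)\le H'^2\rho_j^2/(2\delta)$. By (3.3), $\rho_{j+N}\le q\rho_j$ for any fixed positive integer $N\ge H'^2/\delta$ and all large $j$. By (2.5), the steps $\|u^{k+1}-u^k\|$ then decay geometrically as well.

Finally, there are only finitely many subdifferentials $\partial J(v)$, and they are polytopes. So there is $\gamma_0>0$ such that each of them either meets the range of $A^T$ or has distance at least $\gamma_0$ from it. By (3.8), the distance of $\partial J(u^\infty)$ from this range is at most $\|w\|$. By (3.9), $\|w\|<\gamma_0$ when $\mu\ge1$ and $\mu M_{\min}$ is large enough. Then $\partial J(u^\infty)$ meets the range of $A^T$, which is the optimality condition for (1.1). □

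**4.2. Noisy Data.** Now $J$ is again a general convex function, and $x\in\operatorname{dom}J$ is a signal to be recovered. We assume that, for some $\alpha,\beta>0$ and $\varepsilon\ge0$, we have $\|Ax-f\|\le\varepsilon$ and

$$\|u-x\|\le\frac{J(u)-J(x)}\alpha+\beta\big(\|Au-f\|+\varepsilon\big)\qquad\text{for all }u. \tag{4.1}$$

Inequalities of this form are standard for sparse and low-rank recovery; see [9, 13].

For exact Bregman iterations, error estimates based on a dual certificate go back to [5], and the connection between certificates and sparse recovery is developed in [14]. We use the classical energy of the proximal point method (compare [15]). The new difficulty is the accumulated error $w^k$. We handle it by choosing the certificate for the perturbation present at the final step.

**THEOREM 4.2.** *There is an absolute constant $C_0$ with the following property. Assume* (4.1) *and $\|Ax-f\|\le\varepsilon$. Let $u^0=p^0=0$ and $p^k\in\partial J(u^k)$, and suppose that*

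$$T\|e^k\|^2\le\Delta_k\ \text{ for all }k,\qquad0<T\le\beta^2,\qquad\mu T\ge C_0\,\beta\|f\|/\alpha. \tag{4.2}$$

*Let $k_*\le\infty$ be the first index with $\rho_k\le2\varepsilon$. Then*

$$\|u^k-x\|\le22\beta(\rho_k+\varepsilon)\qquad(0\le k\le k_*), \tag{4.3}$$

$$\rho_k\le\varepsilon+\frac{2\mu\alpha\beta}k\qquad(1\le k\le k_*). \tag{4.4}$$

*If $\varepsilon>0$, then $k_*\le\lceil2\mu\alpha\beta/\varepsilon\rceil$ and $\|u^{k_*}-x\|\le66\beta\varepsilon$.*

*Proof.* Put $\kappa=\alpha\beta$, $P=8\mu\kappa$ and $h^k=u^k-x$. For $C_0\ge1$, (4.2) gives

$$\rho_0\le\mu\kappa,\qquad\omega:=\frac1{\mu\alpha}\sqrt{\frac{P\rho_0}T}\le\sqrt{\frac8{C_0}} .$$

Fix $C_0$ so large that $\omega\le1/5280$.

We first note that (4.3) holds at any index where

$$\|y^k\|\le10\kappa,\qquad\|w^k\|\le\alpha/2. \tag{4.5}$$

Indeed, by (2.1),

$$J(u^k)-J(x)\le\langle p^k,h^k\rangle\le10\kappa(\rho_k+\varepsilon)+\frac\alpha2\|h^k\|,$$

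and we substitute this into (4.1). In particular, (4.3) holds at $k=0$.

We prove (4.4) and $\|y^k\|\le9\kappa$ together by induction. Let $1\le K\le k_*$, and suppose that both hold for $1\le k<K$. For $k<K$ we have $\rho_k>2\varepsilon$. Hence

$$(k+1)\rho_k\le P\quad(0\le k<K),\qquad t:=K\varepsilon/\mu\le3\kappa .$$

Lemma 3.2 gives $\|w^k\|\le5\alpha\omega$ for $k\le K$. Also $\|y^K\|\le\|y^{K-1}\|+\rho_0/\mu\le10\kappa$. So (4.5) and (4.3) hold for all $k\le K$, and consequently

$$\|h^k\|\le33\beta\rho_{k-1}\qquad(1\le k\le K). \tag{4.6}$$

Since $\|w^K\|\le\alpha$, condition (4.1) implies, for all $u$,

$$J(u)-J(x)-\langle w^K,u-x\rangle+\kappa\varepsilon+\kappa\|Au-f\|\ge0 .$$

By Fenchel duality, there is $y^*$ with $\|y^*\|\le\kappa$ such that, for all $u$,

$$J(u)-J(x)-\langle w^K,u-x\rangle+\kappa\varepsilon\ge\langle y^*,Au-f\rangle. \tag{4.7}$$

Define

$$H_k=D^{p^k}(x,u^k)+\langle y^k,Ax-f\rangle=J(x)-J(u^k)+\langle y^k,r^k\rangle+\langle w^k,h^k\rangle .$$

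The first expression gives $H_k\ge-\varepsilon\|y^k\|$. Together with (2.2), it also gives

$$\mu(H_k-H_{k-1})\le-\rho_k^2+\langle e^{k-1},h^k\rangle .$$

The second expression and (4.7) give

$$H_k\le\langle y^k-y^*,r^k\rangle+\langle w^k-w^K,h^k\rangle+\kappa\varepsilon .$$

Let $\mathcal E_k=\frac k\mu H_k+\frac12\|y^k-y^*\|^2$. Since $y^{k-1}=y^k+r^k/\mu$, the last two inequalities imply

$$\mathcal E_k-\mathcal E_{k-1}\le-\Big(k-\frac12\Big)\frac{\rho_k^2}{\mu^2}+\frac{\kappa\varepsilon}\mu+\frac1\mu\Big\langle w^k-w^K+\frac{k-1}\mu e^{k-1},\,h^k\Big\rangle. \tag{4.8}$$

Let $\Pi$ be the sum of the last term over $1\le k\le K$. By (4.6) and both parts of Lemma 3.2,

$$\begin{aligned}
\Pi&\le\frac1{\mu^2}\sum_{i<K}\|e^i\|\Big(\sum_{k=1}^i\|h^k\|+i\|h^{i+1}\|\Big)
\le\frac{66\beta}{\mu^2\sqrt T}\sum_{k<K}\rho_k\sum_{k\le i<K}\sqrt{\Delta_i}\\
&\le\frac{990\,\beta P\sqrt{P\rho_0}}{\mu^2\sqrt T}=7920\,\kappa^2\omega\le\frac32\kappa^2 .
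\end{aligned}$$

Put $Y=\|y^K-y^*\|$. We have $\mathcal E_0\le\kappa^2/2$ and $\mathcal E_K\ge\frac12Y^2-t(Y+\kappa)$. Summing (4.8) and using $\rho_k\ge\rho_K$ therefore gives

$$\Big(\frac{K\rho_K}\mu\Big)^2+(Y-t)^2\le\kappa^2+4\kappa t+t^2+2\Pi\le(t+2\kappa)^2 .$$

The first term gives (4.4) at $K$. The second gives $\|y^K\|\le Y+\kappa\le2t+3\kappa\le9\kappa$. This completes the induction. The last assertions follow from (4.3) and (4.4). □

The theorem needs no bound on $\|u^{k+1}-u^k\|$. So it also covers the general inner solvers of (2.7) with $c=0$, taking $T=\min\{\beta^2,\eta\delta\}$.

**4.3. Sparse Signals.** Let $x_s$ be a best $s$-term approximation of $x$. Suppose that

$$0.4\|v\|^2\le\|Av\|^2\le1.6\|v\|^2\qquad\text{for all }2s\text{-sparse }v. \tag{4.9}$$

By [13, Theorems 4.25 and 6.13], there are absolute constants $C_1,C_2$ such that, for all $u$ and $x$,

$$\|u-x\|\le\frac{C_1}{\sqrt s}\big(\|u\|_1-\|x\|_1+2\|x-x_s\|_1\big)+C_2\|A(u-x)\|. \tag{4.10}$$

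**COROLLARY 4.3.** *There is an absolute constant $C$ with the following property. Let $J=\|\cdot\|_1$, let $A$ satisfy* (4.9), *and run* (1.3) *with any schedule. Put $T=\min\{1,\eta\delta M_{\min}\}$, and assume $\mu T\ge C\|f\|/\sqrt s$.*

(i) *Let $\varepsilon>0$ and $x\in\mathbb R^n$ satisfy $\|Ax-f\|+\|x-x_s\|_1/\sqrt s\le\varepsilon$. The first index $k_*$ with $\|Au^k-f\|\le2\varepsilon$ satisfies*

$$k_*\le1+C\mu\sqrt s/\varepsilon,\qquad\|u^{k_*}-x\|\le C\varepsilon .$$

(ii) *Let $x\ne0$ be $s$-sparse, let $f=Ax$, and let $x_{\min}$ be the least modulus of a nonzero entry of $x$. Then $\|u^k-x\|\le C\|Au^k-f\|$ for all $k$. The residual decreases by a factor of at least two over any $N\ge C(\mu/x_{\min}+1/T)$ consecutive outer steps.*

*Proof.* Take $\alpha=\sqrt s/C_1$ and $\beta=\max\{1,2C_1,C_2\}$. Then (4.10) implies (4.1), and Lemma 2.1 implies (4.2) for large $C$. Theorem 4.2 gives (i).

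In (ii) we take $\varepsilon=0$, so that $\|u^k-x\|\le22\beta\rho_k$. If the residual ever vanishes, the iterate equals $x$ and stays there by Lemma 2.1. To obtain the rate, write

$$D^{p^j}(x,u^j)=\sum_i\big(|x(i)|-p^j(i)x(i)\big).$$

The $i$-th term vanishes if $x(i)=0$ or $u^j(i)x(i)>0$. Otherwise $|u^j(i)-x(i)|\ge|x(i)|\ge x_{\min}$, and the term is at most $2|u^j(i)-x(i)|^2/x_{\min}$. Summing (2.2) over $N$ steps therefore gives

$$N\rho_{j+N}^2\le\Big(\frac{2(22\beta)^2\mu}{x_{\min}}+22\beta\sqrt{\frac NT}\Big)\rho_j^2 .$$

For $N\ge C(\mu/x_{\min}+1/T)$ with $C$ large, the right side is at most $N\rho_j^2/4$. □

For $M_k=1$, Lai and Yin [18] proved exact recovery under a restricted isometry condition when $\mu\delta\ge10\|x\|_\infty$. Their numerical constant is much better than ours, while their linear rate involves the least positive singular values of submatrices of $A$. Early stopping for $M_k=1$ under an irrepresentable condition is studied in [22]. Corollary 4.3 needs only (4.9) on the matrix, and it holds however the inner steps are distributed among the outer ones.
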